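\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\opensquare\par\medskip}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Cubic polynomials on compact simple Lie groups: optimality of the Hamiltonian reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

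\begin{abstract}
This paper determines how far the equations of cubic polynomials on a compact simple Lie group $G$, with a bi-invariant metric, can be reduced. At momentum $\eta$, the reduction of Abrunheiro, Camarinha and Clemente-Gallardo leads to a system of dimension $d=\dim G-\mathrm{rank}\,G+\dim\cO_\eta-2$, where $\cO_\eta$ is the coadjoint orbit. We prove that this number is optimal for every such group and every $\eta\neq0$, and not only among reductions by integrals of motion. For almost every initial condition, the cubic cannot be obtained by solving successive algebraic differential systems of order less than $d$, even if a change of time, quadratures, abelian functions and linear equations of any order are also allowed. With these operations, order $d$ suffices. The proof shows that the Malgrange algebra of the system induces all jets of Hamiltonian vector fields on the generic reduced space. It rests on the variational equations along a cubic contained in a maximal torus.
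\end{abstract}

\maketitle

%%--------------------------------------------------------
\section{Introduction}

Riemannian cubic polynomials, or cubics, are the critical curves of the integral of the squared covariant acceleration. They were introduced as interpolating curves by Noakes, Heinzinger and Paden \cite{NHP} and developed by Crouch and Silva Leite \cite{CSL}. On a compact Lie group $G$ with a bi-invariant metric, a curve $x$ is a cubic precisely when
\begin{equation}\label{eq:cubic}
Y=x^{-1}\dot x\qquad\mbox{satisfies}\qquad \tdot{Y}+[Y,\ddot Y]=0 .
\end{equation}
Much of the work on these equations aims at lowering their order. For $SO(3)$, a reduction by invariants is given in \cite{AC}, and Noakes \cite{Noa06} recovers $x$ from $Y$ by a quadrature. The article \cite{Noa04} illustrates how complicated the general solution $Y$ can be, and \cite{Noa11} studies the variational equations along cubically reparametrized geodesics. For cubics on the sphere $S^2$, numerical evidence of non-integrability is presented in \cite{BSCK}.

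Arbitrary compact semisimple groups were treated by Abrunheiro, Camarinha and Clemente-Gallardo \cite{ACC}. By Marsden-Weinstein reduction at a momentum $\eta$, they obtain a Hamiltonian system on $\cO_\eta\times\fg\times\fg^*$. They then find $n+1$ integrals of motion, where $n=\dim\fg$, and the Lie-Cartan theorem leads them to a system of dimension
\begin{equation}\label{eq:d}
d=2(m+\mathrm{r}_{\fg}-1)=n-r+2m-2 .
\end{equation}
Here $2m=\dim\cO_\eta$, $r$ is the rank of $\fg$ and $2\mathrm{r}_{\fg}=n-r$. We know of no published lower bound for the order that a reduction can reach.

The purpose of the present paper is to prove that (\ref{eq:d}) cannot be improved when $\fg$ is simple and $\eta\neq0$. Counting integrals of motion would not settle the matter. A system without further integrals may still be triangular in suitable variables, or may become triangular once an auxiliary linear equation has been solved. We therefore use the notion of reducibility that goes back to Painlev\'e and was formalized by Nishioka \cite{Nis} and Umemura \cite{Ume}, enlarged by a change of time. Our main result, theorem \ref{thm:main}, is the following.
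\begin{quote}
Let $\fg$ be simple and $\eta\neq0$, regular or not. Allow a change of time, algebraic operations, quadratures, abelian functions and linear differential equations of any order. Then almost every cubic of momentum $\eta$ can be obtained by solving, in addition, one algebraic differential system of order $d$. It cannot be obtained by solving any finite succession of such systems of order less than $d$.
\end{quote}

The general strategy is due to Casale. He derived the irreducibility of the first Painlev\'e equation from the size of its Malgrange groupoid \cite{Mal,Cas1}, and he bounded this groupoid from below \cite{Cas2} by the Galois groups of the higher variational equations of Morales-Ruiz, Ramis and Sim\'o \cite{MRS}. Casale and Weil \cite{CW} made this into a test for second order equations, using Cartan's classification of pseudogroups in the plane. The new part of our work is the determination of the Malgrange algebra for (\ref{eq:cubic}) on the reduced space. Here $d$ is unbounded, and the polynomial solutions that we use lie over singular points of that space. We show that the roots of $\fg$, and the triples of roots with zero sum, contribute enough Hamiltonians to generate all the others by Poisson brackets.

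The paper is organized in the following way. Section 2 fixes the notation, defines reducibility and proves the upper bound. Section 3 presents the Malgrange algebra and the obstruction that it provides. Section 4 is devoted to the variational equations along a cubic in a maximal torus. The last section carries out the generation argument and proves the lower bound.

%%--------------------------------------------------------
\section{Preliminary notes}

Throughout the paper, $G$ is a compact connected matrix group with simple Lie algebra $\fg$ and bi-invariant metric $\langle.,.\rangle$, and $\eta\in\fg^*$ is nonzero. As in \cite{ACC}, $X_\eta\in\fg$ is the vector that the metric associates with a covector $\eta$.

\subsection{The roots of $\fg$}

Put $Z_0=-X_\eta$ and choose a maximal torus $T$ whose Lie algebra $\ft$ contains $Z_0$. Let $\Delta$ be the set of roots of $\fg^\CC$, with root vectors $E_\alpha$. We use the following terminology.
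\begin{itemize}
\item[--] $\Delta_0$ is the set of roots that vanish on $Z_0$, and $\Delta_1=\Delta\setminus\Delta_0$.
\item[--] For $\alpha\in\Delta_1$, we put $\hat\alpha=\alpha/\alpha(Z_0)$. This is a real linear form on $\ft$.
\item[--] Two roots of $\Delta_1$ are {\it adjacent} if they are neither proportional nor orthogonal.
\item[--] A {\it triangle} is a set of three roots with zero sum, not all in $\Delta_0$. At least two of them then belong to $\Delta_1$.
\end{itemize}

\begin{lemma}\label{lem:roots}
The set $\Delta_1$ spans the dual of $\ft^\CC$, and any two non-proportional roots of $\Delta_1$ are joined by a chain of adjacent roots. If $\chi:\Delta\to\CC$ is odd on $\Delta_1$ and has zero sum on every triangle, then $\chi_\alpha=\alpha(H)$ for some $H\in\ft^\CC$.
\end{lemma}
\begin{pf}
Let $\mathfrak p$ be the span of the $E_\alpha$ with $\alpha\in\Delta_1$. The space $\mathfrak p+[\mathfrak p,\mathfrak p]$ is an ideal, so it equals $\fg^\CC$. Hence every root of $\Delta_0$ is a sum $\gamma+\delta$ of roots of $\Delta_1$, and $\Delta_1$ spans.

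The equivalence relation generated by non-orthogonality divides $\Delta_1$ into mutually orthogonal classes. The roots $\gamma,\delta$ above are in the same class: if they are orthogonal, then $\gamma-\delta$ belongs to $\Delta_1$ and is orthogonal to neither. Thus each root lies in the span of one class. Since $\Delta$ is irreducible, there is only one class.

The decompositions $\gamma+\delta$ also show that $\chi$ is odd on $\Delta$. Define $DE_\alpha=\chi_\alpha E_\alpha$ and $D\ft=0$. The identity $D[A,A']=[DA,A']+[A,DA']$ holds for $A\in\mathfrak p$ and all $A'$. The elements $A$ with this property form a subalgebra. So $D$ is a derivation that vanishes on $\ft$, that is, $D=\mathrm{ad}_H$ with $H\in\ft^\CC$.
\end{pf}

\subsection{The reduced Hamiltonian system}

The system of \cite{ACC} on $\cO_\eta\times\fg\times\fg^*$ is $\dot\theta=\mathrm{ad}^*_Y\theta$, $\dot Y=X_\xi$, $\dot\xi=-\theta$. In the variables $Z=-X_\theta$ and $P=X_\xi$ it reads
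\begin{equation}\label{eq:system}
\dot Z=[Z,Y],\qquad \dot Y=P,\qquad \dot P=Z ,
\end{equation}
where $Z$ belongs to the adjoint orbit of $Z_0$. It is Hamiltonian for the product of the symplectic structure of the orbit and the canonical structure in $(Y,P)$. The $n+1$ integrals of motion are
\[
h=\frac12\langle P,P\rangle-\langle Y,Z\rangle,\qquad C=Z+[Y,P].
\]
The first is the Hamiltonian. The second is, up to sign, the momentum map of the diagonal adjoint action. We denote by $M$ the complexified phase space, a smooth irreducible affine variety, and by $w=(Z,Y,P)$ its points. The Hamiltonian vector field of a function $f$ is written $X_f$.

Call $w\in M$ {\it good} if $(h,C)$ is a submersion at $w$ and $C(w)$ is regular semisimple. Good points form a nonempty Zariski open set. Indeed, if $Y,P$ generate $\fg^\CC$ and $\langle Y,P\rangle\neq0$, then the action is locally free and $X_h$ is not tangent to the orbit, so $(h,C)$ is a submersion there.

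Near a good point, the level set of $(h,C)$ has dimension $n+2m-1$. On it, the kernel of the symplectic form is generated by $X_h$ and by the centralizer of $C(w)$, and has dimension $r+1$. The local quotient by this kernel is a symplectic manifold $S_w$ of dimension $d$, which we call the {\it reduced space} at $w$.

\subsection{Reducible curves}

\begin{definition}\label{def:red}
An analytic curve $w(t)$ in a vector space is {\rm $k$-reducible} if there are a local biholomorphic change of time $t=t(\tau)$, near some instant, and a tower
\[
\CC(\tau)=F_0\subset F_1\subset\dots\subset F_s
\]
of fields of meromorphic germs in $\tau$, finitely generated over $\CC$ and stable under $\rmd/\rmd\tau$, with the following properties. The field $F_s$ contains $t(\tau)$ and the components of $w(t(\tau))$, and each step is of one of two types:
\begin{description}
\item[(a)] $F_{j+1}$ has transcendence degree at most $k$ over $F_j$;
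\item[(b)] $F_{j+1}=F_j(g)$, where $g$ is a germ of curve in a complex algebraic group and $g^{-1}\rmd g/\rmd\tau$ has its components in $F_j$.
\end{description}
\end{definition}

Type (a) covers algebraic operations and algebraic differential systems of order at most $k$, with coefficients among the functions already known. Type (b) covers quadratures, linear systems of any order and abelian functions. A cubic $x$ is $k$-reducible if and only if the corresponding solution of (\ref{eq:system}) is, because $\dot x=xY$ is a step of type (b).

In this language, the reduction of \cite{ACC} gives the following upper bound.

\begin{prop}\label{prop:upper}
A solution of (\ref{eq:system}) with good initial point is $d$-reducible.
\end{prop}
\begin{pf}
Choose a smooth locally closed subvariety $\Sigma$ of codimension $n$, transverse at $w(0)$ to the orbit of $G^\CC$. Along $\Sigma$, write $X_h$ as the sum of a field $\tilde X$ tangent to $\Sigma$ and the infinitesimal action of a rational map $A:\Sigma\to\fg^\CC$. Then $w=g\cdot\tilde w$, where $\tilde w$ is a trajectory of $\tilde X$ and $g^{-1}\dot g=A(\tilde w)$.

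The function $h$ and the $r$ basic invariant polynomials of $C$ are independent on $\Sigma$ at $w(0)$, and they are constant along $\tilde w$. So $\tilde w$ lies in a variety of dimension $d+1$. Since $\tilde X(w(0))\neq0$, one coordinate of $\tilde w$ can be taken as the time $\tau$. The field $F_1=\CC(\tilde w)$ then has transcendence degree at most $d$ over $\CC(\tau)$. Finally, $t$ and $g$ are obtained by steps of type (b).
\end{pf}

%%--------------------------------------------------------
\section{An obstruction to reducibility}

This section adapts ideas of Malgrange \cite{Mal} and Casale \cite{Cas1}. The definition by differential invariants follows \cite{BCD}. We include proofs because we need a version that is insensitive to changes of time.

\subsection{The Malgrange algebra}

Let $W$ be an irreducible complex variety with a nonzero rational vector field $v$. We work at smooth points where $v$ is regular and nonzero. Near such a point $w$, the trajectories form a complex manifold $B$. An {\it $N$-frame} at $w$ is the $N$-jet of a chart of $B$ centred at the trajectory of $w$. The $N$-frames form an algebraic principal bundle $R_N(W)$, with a connected structure group $\Gamma_N$. Transport along trajectories lifts $v$ to a $\Gamma_N$-invariant rational vector field on $R_N(W)$. Its rational first integrals are called {\it differential invariants}.

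The {\it Malgrange algebra} $\fM_w(W)$ is the Lie algebra of formal vector fields on $B$ at $w$ whose prolongations annihilate all differential invariants. It preserves every flow-invariant rational subbundle of $TW/\CC v$, and every flow-invariant rational tensor on such a subbundle. Indeed, the coordinates of these objects in a frame are differential invariants.

A {\it morphism} $\pi:(W',v')\to(W,v)$ is a dominant rational map such that $\rmd\pi(v')$ is a nonzero multiple of $v$, the factor being a rational function on $W'$.

\begin{prop}\label{prop:mal}
There are rational subbundles $\fM^N$ of the bundles of $N$-jets of vector fields on $B$ such that, for almost every $w$, the algebra $\fM_w(W)$ is the inverse limit of the spaces $\fM^N_w$ and maps onto each of them. If $\pi:W'\to W$ is a morphism, then for almost every $w'$ the elements of $\fM_{w'}(W')$ are projectable, and their projections form $\fM_{\pi(w')}(W)$.
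\end{prop}
\begin{pf}
Call {\it hull} of a vector field the common kernel of the differentials of its rational first integrals. We first show that a morphism maps hull onto hull at general points. After rescaling $v'$, we have an extension of differential fields $\CC(W)\subset\CC(W')$, with fields of constants $I\subset I'$. The fields $\CC(W)$ and $I'$ are linearly disjoint over $I$ (\cite{Kol}, chapter II, section 1). Hence the spans of $\rmd\CC(W)$ and $\rmd I'$ meet in the span of $\rmd I$, which is the dual form of the assertion.

A tangent vector of $R_N(W)$, modulo the lift of $v$, is an $N$-jet of vector field on $B$. The hull on $R_N(W)$ is $\Gamma_N$-invariant, so it defines a subbundle $\fM^N$. The morphism $R_{N+1}(W)\to R_N(W)$ shows that $\fM^{N+1}$ maps onto $\fM^N$.

The jets of an element of $\fM_w$ lie in the spaces $\fM^N_w$. Conversely, let all the jets of a formal field $X$ lie in these spaces, and let $f$ be a differential invariant. The total derivatives with respect to the coordinates of the chart commute with prolonged vector fields and preserve differential invariants. So $Xf$ and all its total derivatives vanish at general frames over $w$. This means that $Xf=0$, and the first statement follows.

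The elements of $\fM_{w'}(W')$ preserve the kernel of the differential of $B'\to B$, so they are projectable. Let $R^\pi_N\subset R_N(W')$ be the bundle of frames whose first $\dim B$ coordinates come from $B$. It is irreducible and invariant under the flow. Give the structure group $\Gamma'_N$ of $R_N(W')$ the zero vector field. The morphisms from $R_N^\pi\times\Gamma'_N$ to $R^\pi_N$ and to $R_N(W')$ show that the hull on $R_N^\pi$ is given by $\fM^N(W')$. The morphism $R_N^\pi\to R_N(W)$ then shows that $\fM^N(W')$ projects onto $\fM^N(W)$. Surjectivity passes to inverse limits of finite-dimensional spaces.
\end{pf}

\subsection{The obstruction}

Let $w\in M$ be good, and let $\fH$ be the Lie algebra of formal Hamiltonian vector fields on $S_w$ at $w$, with the topology of formal series. The elements of $\fM_w(M)$ preserve $h$, $C$ and the restriction of the symplectic form to their level sets. So there is a homomorphism
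\begin{equation}\label{eq:hom}
\fM_w(M)\longrightarrow\fH .
\end{equation}
We need two classical properties of $\fH$.

\begin{lemma}\label{lem:H}
The algebra $\fH$ has no proper closed subalgebra of codimension less than $d$, and no proper closed ideal of finite codimension.
\end{lemma}
\begin{pf}
A closed subspace of finite codimension contains all the fields that vanish to a sufficiently high order. A subalgebra of codimension less than $d$ contains a field that does not vanish at $w$. In suitable formal Darboux coordinates, this field is $\partial/\partial z_1$. For every $N$, each Hamiltonian is the $N$-th derivative in $z_1$ of a Hamiltonian vanishing to order $N$. This proves both statements.
\end{pf}

\begin{prop}\label{prop:obstruction}
Suppose that (\ref{eq:hom}) has dense image for almost every $w\in M$. Then, for almost every real initial condition, the solution of (\ref{eq:system}) is not $(d-1)$-reducible.
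\end{prop}
\begin{pf}
Let $k_0\subset\CC$ be a countable algebraically closed field over which $M$ and $X_h$ are defined. The real phase space is connected and Zariski dense in $M$. So almost every real point lies on no proper subvariety defined over $k_0$. Take such a point as initial condition, and suppose that there is a tower as in definition \ref{def:red}, with $k=d-1$. Evaluation along the solution embeds $k_0(M)$ in $F_s$, and $\rmd/\rmd\tau$ restricts to $t'(\tau)X_h$.

In a step of type (b), the relative differentials $\Omega_{F_{j+1}/F_j}$ are spanned by the components of $\rmd g\,g^{-1}$. The Lie derivative of this form along $\rmd/\rmd\tau$ is $\mathrm{Ad}_g\,\rmd(g^{-1}g')$, which vanishes relatively to $F_j$. Thus the relative differentials have a basis of flow-invariant forms.

All these data involve finitely many complex numbers. So they come, by extension of constants, from a tower $k_1(\tau)=F'_0\subset\dots\subset F'_s$ with $k_0(M)\subset F'_s$, where $k_1\subset\CC$ is finitely generated over $k_0$. The fraction fields of the domains $F'_j\otimes_{k_0}\CC$ define complex varieties with vector fields, and morphisms
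\[
W_s\to W_{s-1}\to\dots\to W_0,\qquad W_s\to M .
\]
The fibres of $W_{j+1}\to W_j$ have dimension less than $d$ in case (a), and carry a flow-invariant coframe in case (b). They are also the fibres of the map $B_{j+1}\to B_j$ of spaces of trajectories, since $B_j$ is identified with a level set of $\tau$.

Choose a point of $W_s$ at which proposition \ref{prop:mal} applies to all these morphisms, and whose image $w\in M$ satisfies the hypothesis. Let $\fK_j\subset\fM(W_s)$ be the subalgebra of the fields whose projection on $B_j$ vanishes at the base point. Rational first integrals give coordinates on $B_0$, so $\fK_0=\fM(W_s)$. Its image in $\fH$ is dense.

Suppose that the image of $\fK_j$ is dense. The elements of $\fK_j$ induce vector fields on the fibre of $B_{j+1}\to B_j$ through the base point. In case (a), it follows that $\fK_{j+1}$ has codimension less than $d$ in $\fK_j$. In case (b), the induced fields preserve a coframe, so those that vanish at the base point vanish on the fibre. Then $\fK_{j+1}$ is an ideal of finite codimension in $\fK_j$. In both cases, lemma \ref{lem:H} shows that the image of $\fK_{j+1}$ is dense.

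By induction, the image of $\fK_s$ is dense. This is impossible, because all its elements vanish at $w$.
\end{pf}

%%--------------------------------------------------------
\section{Variational equations along a cubic in a torus}

The aim of this section is to produce formal Hamiltonians whose vector fields annihilate the differential invariants of (\ref{eq:system}), and to identify their leading terms.

\subsection{The particular solution and a local model}

Fix a regular element $a\in\ft$ such that $\hat\alpha(a)\neq\hat\beta(a)$ for all non-proportional $\alpha,\beta\in\Delta_1$. The solution through $w_0=(Z_0,0,a)$ is given by
\[
Y_0(t)=\frac12t^2Z_0+ta .
\]
Put $p_\alpha=\alpha(Y_0)$. This polynomial has degree two for $\alpha\in\Delta_1$ and degree one for $\alpha\in\Delta_0$. For a polynomial $p$, define
\[
L_pu=\ddot u+p\dot u-\dot pu ,
\]
an operator that already appears in \cite{Noa11}.

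We identify $T_{w_0}M$ with the space of first variations of $Y$. Linearizing the equation
\begin{equation}\label{eq:C}
\ddot Y+[Y,\dot Y]=C ,
\end{equation}
we find that the component $u$ along $E_\alpha$ satisfies $L_{p_\alpha}u=\mathrm{const}$. The components along $\ft^\CC$ and along the roots of $\Delta_0$ are affine in $t$, because $Z$ stays on its orbit. The variations $p_\alpha E_\alpha$ span the tangent space of the orbit of $w_0$, and $L_pp=\ddot p$. Therefore
\[
\cV:=T_{w_0}M/(\fg^\CC w_0+\CC X_h)=V_0\oplus\bigoplus_{\alpha\in\Delta}V_\alpha ,
\]
with the following summands.
\begin{itemize}
\item[--] $V_0$ is the space of curves $b'+ta'$, with $a',b'\in\ft^\CC$, modulo $\dot Y_0$.
\item[--] For $\alpha\in\Delta_1$, $V_\alpha=\ker L_{p_\alpha}$ has dimension two. The symplectic form puts $V_\alpha$ and $V_{-\alpha}$ in duality.
\item[--] For $\alpha\in\Delta_0$, $V_\alpha$ has dimension one and is represented by the constant $u=1$.
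\end{itemize}
We give {\it weight} two to the coordinates on $\cV''=\bigoplus_{\Delta_0}V_\alpha$, and weight one to those on $\cV'=V_0\oplus\bigoplus_{\Delta_1}V_\alpha$. The word {\it degree} keeps its usual meaning. The symplectic form at $w_0$ induces a constant Poisson bracket $\{.,.\}'$ on $\cV'$.

Let $\cR$ be the Poisson algebra of formal series at $w_0$ that commute with $h$ and $C$.

\begin{lemma}\label{lem:model}
Restriction to a suitable $T$-equivariant analytic slice, with tangent space $\cV$, identifies $\cR$ with $\CC[[\cV]]^T$. In this identification the bracket is homogeneous of weight $-2$, and $\{f,g\}=\{f,g\}'$ whenever $f$ depends only on $\cV'$.
\end{lemma}
\begin{pf}
We work in the real phase space and then complexify. The derivative of $\langle P,Z\rangle$ along $X_h$ is $\langle Z,C\rangle$, which is nonzero at $w_0$. So, near the orbit of $w_0$, there is an invariant analytic function $\tau$ with $X_h\tau=1$. The flows of $h$ and $\tau$ split a neighbourhood of the orbit as the product of a domain in the $(\tau,h)$-plane and a Hamiltonian $G$-manifold.

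The stabilizer of $w_0$ is $T$. Write the centralizer of its momentum $Z_0$ as $\ft\oplus\mathfrak m$. By the Marle-Guillemin-Sternberg normal form (\cite{OR}, chapter 7), the second factor is isomorphic, near the orbit, to $G\times_T(\mathfrak m^*\times N_1)$, where $N_1$ is the symplectic slice. The construction, by an exponential map and Moser's method, is analytic for analytic data. Invariant functions become $T$-invariant functions of $(\mu,z)\in\mathfrak m^*\times N_1$, with the bracket (see \cite{RWL})
\[
\{f,g\}=\{f,g\}_{N_1}\pm\big(\mu+J(z)\big)\big([\partial_\mu f,\partial_\mu g]\big),
\]
where $J:N_1\to\ft^*$ is the quadratic momentum map and the sign depends on conventions. Comparing the characters of $T$, we see that $\mathfrak m^*$ gives $\cV''$, while $N_1$ and the coordinate $h-h(w_0)$ give $\cV'$. The statement follows from the formula.
\end{pf}

\subsection{The Galois algebra}

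Expand the flow $\Phi_t$ of (\ref{eq:system}) in a Taylor series at $w_0$. The coefficients are entire functions of $t$. Let $K_N$ be the field generated over $\CC(t)$ by those of degree at most $N$, and let $K=\bigcup K_N$. The higher variational equations are equivalent to linear systems, and $K_N$ is their Picard-Vessiot extension \cite{MRS}. We denote its Galois group by $\cG_N$, and refer to \cite{PS} for the Galois theory of linear equations.

An element of $\cG_N$ transforms the $N$-jet of $\Phi_t$ into another jet of solutions. It therefore acts by composition with an $N$-jet of automorphism of $(M,w_0)$. The maps $\cG_{N+1}\to\cG_N$ are surjective, with unipotent kernels. So the inverse limit of the Lie algebras is a closed Lie algebra of formal vector fields $X$ vanishing at $w_0$. Each $X$ corresponds to a derivation $D$ of $K$ over $\CC(t)$, commuting with $\rmd/\rmd t$, such that
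\begin{equation}\label{eq:D}
D\Phi_t=\rmd\Phi_t(X).
\end{equation}
The next lemma is the infinitesimal form of a theorem of Casale \cite{Cas2}.

\begin{lemma}\label{lem:casale}
Each such $X$ is of the form $X_f$ with $f\in\cR$, and it annihilates the differential invariants of $(M,X_h)$.
\end{lemma}
\begin{pf}
An $N$-jet $\iota$ of a parametrized hypersurface transverse to $X_h$ determines an $N$-frame rationally. So a differential invariant gives a quotient of polynomials $f_1(\iota)/f_2(\iota)$ such that
\[
f_1(\Phi_t\circ\iota)\,f_2(\iota)=f_2(\Phi_t\circ\iota)\,f_1(\iota).
\]
This is an identity between series with coefficients in $K$. Applying $D$ and putting $t=0$, we get $X(f_1/f_2)=0$. In the same way, $X$ preserves $h$, $C$ and the symplectic form.
\end{pf}

We denote by $\fL\subset\cR$ the Lie algebra of these Hamiltonians, normalized by $f(w_0)=0$. They have no linear terms. Let $\fL^+$ be the ideal of those without quadratic terms. Unipotent groups are connected, so the Galois correspondence gives the following statement.
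\begin{description}
\item[(A)] An element of $K$ belongs to $K_1$ if it is annihilated by the derivations coming from $\fL^+$.
\end{description}
Finally, let $\fA\subset\CC[\cV]^T$ be the span of the parts of lowest weight of the elements of $\fL$. By lemma \ref{lem:model}, it is a Lie algebra.

\subsection{The first variational equation}

Let $p$ have degree two. The Riccati equation $\dot\rho+\rho(\rho+p)=\dot p$ of the operator $L_p$ has two solutions in $\CC((1/t))$, found term by term:
\begin{equation}\label{eq:riccati}
\rho_0=2/t+\Or(t^{-2}),\qquad \rho_1=-p-4/t+\Or(t^{-2}).
\end{equation}
There are no others. Indeed, if $\rho\neq\tilde\rho$ are solutions, then $-(\rho+\tilde\rho+p)$ is the logarithmic derivative of $\rho-\tilde\rho$, and so has no polynomial part.

For $\alpha\in\Delta_1$, let $Q_\alpha=Q_{-\alpha}\subset V_\alpha^*\otimes V_{-\alpha}^*$ be the space of quadratic Hamiltonians that generate the action of $\mathfrak{sl}(V_\alpha)$ on $V_\alpha\oplus V_{-\alpha}$. Let $\fs$ be the direct sum of these algebras, one for each pair $\pm\alpha$.

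\begin{lemma}\label{lem:first}
The group $\cG_1$ is connected and reductive, and its Lie algebra contains $\fs$.
\end{lemma}
\begin{pf}
The elements of $K_1$ are meromorphic on $\CC$. Those that are algebraic over $\CC(t)$ are therefore rational, and $\cG_1$ is connected.

Let $\alpha\in\Delta_1$ and $p=p_\alpha$. An invariant line in $V_\alpha$ would be spanned by an entire function $u$ with $\dot u/u$ rational. The coefficient of $1/t$ in the expansion of $\dot u/u$ at infinity is the number of zeros of $u$. Hence $\dot u/u=\rho_0$, and $u$ is a polynomial of degree two. Differentiating $L_pu=0$ gives $p\ddot u=\ddot pu$. So $u$ is a multiple of $p$, which contradicts $L_pp\neq0$.

Thus $T_{w_0}M$ is a sum of trivial modules and of the irreducible modules $V_\alpha$, $\alpha\in\Delta_1$. It follows that $\cG_1$ is reductive and that its derived algebra is a subalgebra of $\fs$ that maps onto each factor. If this subalgebra were proper, Goursat's lemma would give an isomorphism of $\cG_1$-modules $\mathfrak{sl}(V_\alpha)\simeq\mathfrak{sl}(V_\beta)$ with $\alpha\neq\pm\beta$. The corresponding differential modules would be isomorphic too. By (\ref{eq:riccati}), their exponential factors at infinity are $1,\exp(\pm\int p_\alpha)$ and $1,\exp(\pm\int p_\beta)$. So $p_\alpha=\pm p_\beta$, against the choice of $a$.
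\end{pf}

In particular $\fs\subset\fA$, and $\fA$ is an $\fs$-module. Applying Levi's theorem at each order, we lift $\fs$ to a subalgebra of $\fL$. We write $\tilde Q_\alpha$ for the lift of $Q_\alpha$. Then $\cR$, $\fL$ and $\fL^+$ are inverse limits of finite-dimensional, completely reducible $\fs$-modules.

Reductivity has a second consequence.
\begin{description}
\item[(B)] Let $\cE$ be a finite-dimensional $\cG_1$-module, $\varphi:\cE\to K_1$ an equivariant linear map, and $L$ a monic differential operator with polynomial coefficients. If all solutions of the equations $L\psi=\varphi(e)$ lie in $K_1$, then a solution $\psi(e)$ can be chosen linearly and equivariantly in $e$.
\end{description}
Indeed, the pairs $(e,\psi)$ form a finite-dimensional $\cG_1$-module, and its projection onto $\cE$ splits.

\subsection{The second variational equation}

\begin{lemma}\label{lem:second}
Let $\alpha\in\Delta_1$ and $p=p_\alpha$.
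\begin{enumerate}
\item If $\beta,\alpha+\beta\in\Delta_1$ and $q=p_\beta$, then for some $u\in V_\alpha$ and $v\in V_\beta$ the equation $L_{p+q}\psi=u\dot v-\dot uv$ has a solution outside $K_1$.
\item If $q$ is zero or a polynomial of degree one, then for some $u\in V_\alpha$ the equation $L_{p+q}\psi=\dot u$ has a solution outside $K_1$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) Otherwise, {\bf (B)} gives an equivariant bilinear solution. It can be written uniquely as
\[
\psi=c_0uv+c_1\dot uv+c_2u\dot v+c_3\dot u\dot v .
\]
The $c_i$ are $\cG_1$-invariant, hence rational. They are entire, because the Wronskians have no zeros. So they are polynomials.

The equation is now an identity between bilinear forms in $(u,\dot u)$ and $(v,\dot v)$, in which we may substitute formal solutions. Let $\rho_i$ and $\nu_j$ be the series (\ref{eq:riccati}) for $p$ and $q$. Then $R_{ij}=c_0+c_1\rho_i+c_2\nu_j+c_3\rho_i\nu_j$ satisfies
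\[
\fl\ddot R_{ij}+(2\rho_i+2\nu_j+p+q)\dot R_{ij}+(2\rho_i\nu_j+q\rho_i+p\nu_j)R_{ij}=\nu_j-\rho_i .
\]
We compare degrees at infinity. Let $c\neq0$ be the coefficient of $t^2$ in $p+q$.
\begin{itemize}
\item[--] For $i=j=0$, the operator sends $t^k$ to $c(k+2)t^{k+1}+\dots$, and the right side is $\Or(t^{-2})$. So $\deg R_{00}\leq-2$.
\item[--] For $i\neq j$, it sends $t^k$ to $-pq\,t^k+\dots$, and the right side has degree two. So $\deg R_{ij}=-2$.
\item[--] For $i=j=1$, it sends $t^k$ to $c(4-k)t^{k+1}+\dots$, and the right side is $\Or(t^2)$. So $\deg R_{11}\leq4$.
\end{itemize}
The identity $c_3(\rho_1-\rho_0)(\nu_1-\nu_0)=R_{11}-R_{10}-R_{01}+R_{00}$ shows that $c_3$ is constant. The identity $(c_1+c_3\nu_0)(\rho_1-\rho_0)=R_{10}-R_{00}$ gives $c_1+c_3\nu_0=\Or(t^{-4})$, so $c_1=c_3=0$. Similarly $c_2=0$, and then $c_0=R_{00}$ vanishes too. Thus $\psi=0$, which is absurd.

(ii) In the same way, we would have a solution $\psi=c_0u+c_1\dot u$ with polynomial coefficients. The series $R_i=c_0+c_1\rho_i$ satisfy
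\[
\ddot R_i+(2\rho_i+p+q)\dot R_i+(q\rho_i-\dot q)R_i=\rho_i .
\]
For $i=0$ this gives $\deg R_0\leq0$. For $i=1$ it gives $\deg R_1=1$ if $q=0$, and $\deg R_1=-1$ if $\deg q=1$. Since $c_1(\rho_1-\rho_0)=R_1-R_0$ has degree at most one, $c_1=0$. Then the polynomial $c_0$ equals both $R_0$ and $R_1$, which is impossible.
\end{pf}

We shall use the Clebsch-Gordan formula in the following form.
\begin{description}
\item[(C)] For $\alpha\in\Delta_1$, the polynomials of bidegree $(i,j)$ on $V_\alpha\oplus V_{-\alpha}$ form the $\mathfrak{sl}_2$-module $S^{i+j}\oplus S^{i+j-2}\oplus\dots\oplus S^{|i-j|}$, where $S^k$ is irreducible of dimension $k+1$. The torus acts on them by the character $(j-i)\alpha$.
\end{description}
Let $\fL_3$ be the $\fs$-module of the cubic parts of the elements of $\fL^+$. For a triangle $\{\alpha,\beta,\gamma\}$, put $\cE=V_\alpha^*\otimes V_\beta^*\otimes V_\gamma^*$, and let $\cE^-$ be the corresponding space for the opposite triangle. These are irreducible $\fs$-modules of cubic forms.

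\begin{prop}\label{prop:triangle}
For every triangle, there is an $\fs$-linear map $\kappa:\cE\to\cE^-$, possibly zero, such that $f+\kappa f\in\fA$ for all $f\in\cE$.
\end{prop}
\begin{pf}
We may suppose that $\alpha,\gamma\in\Delta_1$. Let $\psi\in K_2$ be the component along $E_{-\gamma}$ of the second variation of $Y$ in the directions $uE_\alpha$ and $vE_\beta$, where $u\in V_\alpha$ and $v\in V_\beta$. Write $[E_\alpha,E_\beta]=N_{\alpha\beta}E_{-\gamma}$, with $N_{\alpha\beta}\neq0$. By (\ref{eq:C}), after subtracting from $\psi$ a constant multiple of $p_\gamma$,
\[
L_{p_\alpha+p_\beta}\psi=-N_{\alpha\beta}(u\dot v-\dot uv).
\]
By lemma \ref{lem:second}, with $v=1$ if $\beta\in\Delta_0$, we can choose $u,v$ so that $\psi\notin K_1$. By {\bf (A)}, some $f\in\fL^+$ has $D\psi\neq0$.

According to (\ref{eq:D}), the element $D\psi\in V_{-\gamma}$ is a component of the second derivative of $X_f$ in the directions $uE_\alpha,vE_\beta$. Pairing it with $V_\gamma$, we see that the cubic part of $f$ has a nonzero component in $\cE$. By {\bf (C)}, the isotypic component of $\cE$ among the $T$-invariant cubic forms is $\cE\oplus\cE^-$. So $\fL_3$ contains the graph of an $\fs$-linear map $\kappa$.

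If $\beta\in\Delta_1$, this graph has weight three, and it lies in $\fA$. If $\beta\in\Delta_0$, it has weight four, and each of its elements lies in $\fA$ after addition of a $T$-invariant quartic form on $\cV'$. By {\bf (C)}, the polynomials on $\cV'$ of type $\cE$ have characters $\pm\alpha\pm\gamma\neq0$. So the projection onto the isotypic component of $\cE$, which preserves $\fA$, removes the quartic form.
\end{pf}

For $\alpha,\beta\in\Delta_1$, define linear forms on $V_0$ by
\[
\fl\sigma_\alpha(b'+ta')=\hat\alpha(b')-\hat\alpha(a)\hat\alpha(a'),\qquad
\lambda_{\alpha\beta}(b'+ta')=\hat\alpha(a')-\hat\beta(a').
\]
If $\alpha$ and $\beta$ are adjacent, then
\begin{equation}\label{eq:sigma}
\{\sigma_\alpha,\sigma_\beta\}=\langle\hat\alpha,\hat\beta\rangle\big(\hat\alpha(a)-\hat\beta(a)\big)\neq0 .
\end{equation}

\begin{prop}\label{prop:cartan}
For every $\alpha\in\Delta_1$, we have $\sigma_\alpha Q_\alpha\subset\fA$. If $\alpha,\beta$ are adjacent, then, possibly after exchanging them, $\lambda_{\alpha\beta}\,e^2Q_\beta\subset\fA$ for all $e\in Q_\alpha$.
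\end{prop}
\begin{pf}
We proceed in three steps.

{\it Step 1: there is an $\fs$-invariant $s_\alpha\in\cR$ with $s_\alpha\tilde Q_\alpha\subset\fL$, $s_\alpha(w_0)=0$ and $\rmd s_\alpha(w_0)\neq0$.}
Consider the second variation in the directions $uE_\alpha$ and $b'$, where $b'\in\ft^\CC$ is constant and $\alpha(b')=1$. As before, its component along $E_\alpha$ gives a solution of $L_{p_\alpha}\psi=-\dot u$. By lemma \ref{lem:second} and {\bf (A)}, for some $f\in\fL^+$ the endomorphism $u\mapsto D\psi$ of $V_\alpha$ is nonzero. It is traceless. Indeed, if $u_1,u_2$ is a basis and $\mathrm{Wr}$ is the Wronskian, then
\[
\frac{\mathrm{Wr}(\psi_1,u_2)+\mathrm{Wr}(u_1,\psi_2)}{\mathrm{Wr}(u_1,u_2)}=-t+\mathrm{const},
\]
and $D$ annihilates the right side. So $\fL_3$ contains a module isomorphic to $Q_\alpha$. We lift it to an equivariant map $j:\tilde Q_\alpha\to\fL^+$.

Now let a space of $T$-invariant polynomials be isomorphic to $Q_\alpha$. By {\bf (C)}, its monomials have equal degrees in $V_\delta$ and $V_{-\delta}$ for $\delta\in\Delta_1\setminus\{\pm\alpha\}$. Evaluating the character on $Z_0$ gives the same for $\delta=\alpha$. By {\bf (C)} again, the space is $Q_\alpha$ multiplied by an $\fs$-invariant polynomial, and this polynomial is the part of lowest degree of an $\fs$-invariant element of $\cR$ when it is homogeneous. Subtracting such multiples from $j$ degree by degree, we obtain $j(e)=s_\alpha e$, as required.

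{\it Step 2: normalization on $A=\{Z_0\}\times\ft^\CC\times\ft^\CC$.}
The flow on $A$ is polynomial in $t$. So, by (\ref{eq:D}), each $X_f$ with $f\in\fL$ vanishes on $A$, and so do $\rmd f$ and $f$. Differentiating (\ref{eq:D}) gives $D(\rmd\Phi_t)=\rmd\Phi_t\circ\rmd X_f$ along $A$.

On the components along $E_\alpha$, the map $\rmd\Phi_t$ is the fundamental matrix of $\tdot{u}+p\ddot u-\ddot pu=0$, where $p(t)=\alpha(Y+tP+t^2Z_0/2)$. It depends on the point of $A$ only through $\alpha(Y)$ and $\alpha(P)$. Hence the same holds for the corresponding block $\Xi_f$ of $\rmd X_f$.

For nonzero $e\in\tilde Q_\alpha$, we have $\Xi_{s_\alpha e}=s_\alpha\Xi_e$ and $\Xi_e(w_0)\neq0$. So $s_\alpha|_A$ depends only on $\alpha(Y)$ and $\alpha(P)$. Being a first integral, it is a power series in
\[
\delta_\alpha=\hat\alpha(Y)-\frac12\hat\alpha(P)^2+\frac12\hat\alpha(a)^2 .
\]
This series has a nonzero linear term, because $\rmd s_\alpha(w_0)$ is nonzero and $T$-invariant. Since $\{\tilde Q_\alpha,\tilde Q_\alpha\}=\tilde Q_\alpha$, the closed algebra $\fL$ contains $\CC[[s_\alpha]]\tilde Q_\alpha$. We may therefore suppose that $s_\alpha|_A=\delta_\alpha$. The linear part of $s_\alpha$ is then $\sigma_\alpha$, which proves the first statement.

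{\it Step 3: adjacent roots.}
Put $g_1=\{s_\alpha,s_\beta\}$ and $g_2=\{s_\alpha,g_1\}$. The manifold $A$ is a component of the fixed set of $T$, so restriction to $A$ preserves the brackets of $T$-invariant functions. This gives
\[
g_1|_A=\langle\hat\alpha,\hat\beta\rangle\,(\hat\alpha-\hat\beta)(P),\qquad
g_2|_A=\langle\hat\alpha,\hat\beta\rangle\,\langle\hat\alpha,\hat\alpha-\hat\beta\rangle .
\]
In particular $g_1(w_0)\neq0$. Since $\langle\hat\alpha-\hat\beta,\hat\alpha-\hat\beta\rangle>0$, we can exchange $\alpha$ and $\beta$ if necessary so that $g_2(w_0)\neq0$. For $e\in\tilde Q_\alpha$ and $f,f'\in\tilde Q_\beta$, the algebra $\fL$ contains
\[
\fl\{s_\alpha e,s_\beta f\}=g_1ef,\qquad \{s_\alpha e,g_1ef\}=g_2e^2f,\qquad \{g_1ef,g_1ef'\}=g_1^2e^2\{f,f'\}.
\]
So it contains $(g_1^2-cg_2)e^2\tilde Q_\beta$, where $c=g_1(w_0)^2/g_2(w_0)$. The function $g_1^2-cg_2$ vanishes at $w_0$, and its linear part is a nonzero multiple of $\lambda_{\alpha\beta}$.
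\end{pf}

\subsection{The third variational equation in rank one}

When $r=1$, there are no triangles and no adjacent roots, and we must go one order further. In this case $\Delta=\Delta_1=\{\pm\alpha\}$.

\begin{prop}\label{prop:rankone}
If $r=1$, then $\fA$ contains an irreducible $\fs$-module of dimension five.
\end{prop}
\begin{pf}
Equation (\ref{eq:cubic}) is invariant under translations of time and under the rescalings $Y(t)\mapsto cY(ct)$, $c\in\CC^*$. So we may suppose that $p=p_\alpha=t^2/2+\mathrm{const}$. Any holomorphic family of solutions through $Y_0$ is brought into $M$ by a rescaling that depends holomorphically on the parameter. Its Taylor coefficients therefore lie in $K$.

Choose a basis with $[H,E_\pm]=\pm E_\pm$ and $[E_+,E_-]=H$, and write $Y=yH+y_+E_++y_-E_-$. The solutions with $C=H$ and with the same energy as $Y_0$ satisfy
\[
\fl\ddot y=1-(y_+\dot y_--y_-\dot y_+),\qquad \ddot y_\pm=\pm(\dot yy_\pm-y\dot y_\pm),\qquad y=p(\dot y)+\dot y_+\dot y_- .
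\]
Take $s=\dot y$ as the time, and denote $\rmd/\rmd s$ by a prime. We obtain a closed system for $(y_+,\dot y_+,y_-,\dot y_-)$, which is odd in these variables. For initial data proportional to $\varepsilon$, expand
\[
(y_+,\dot y_+,y_-,\dot y_-)=\varepsilon(u,u',v,v')+\varepsilon^3(u_3,U_3,\ldots)+\Or(\varepsilon^5).
\]
Since $s=t+\Or(\varepsilon^2)$, the coefficients again belong to $K$, whose variable we now call $s$. They satisfy $L_pu=0$, $L_{-p}v=0$ and
\[
\fl u_3'=U_3+(uv'-vu')u',\qquad U_3'=su_3-pU_3+(uv'-vu')u''-u'^2v' .
\]

Let $\omega=\exp\int p\in K_1$. Given $u\in V_\alpha$, choose $v=\omega(pu''-u)$. Using $u''=su-pu'$ and $u'''=u-pu''$, we find $v'=\omega(su''-u')$, $L_{-p}v=0$ and $uv'-vu'=\omega u''^2$. Hence
\[
\fl\big(\omega(uU_3-u'u_3)\big)'=\omega^2I,\qquad I=u''^2(uu''-u'^2)-uu'^2(su''-u').
\]
So the primitives of $\omega^2I$ lie in $K$. We claim that, for some $u$, they do not lie in $K_1$.

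Otherwise, apply {\bf (B)} to the fourth symmetric power of $V_\alpha$, twisted by the character of $\omega^2$. As in lemma \ref{lem:second}, we get a primitive $\omega^2\sum_{k=0}^4f_ku^{4-k}u'^k$ with polynomial coefficients. Writing $I=\sum I_ku^{4-k}u'^k$ and $f_{-1}=f_5=0$, we must have
\begin{equation}\label{eq:rec}
\fl f_k'+(5-k)f_{k-1}+(k+1)sf_{k+1}+(2-k)pf_k=I_k,\qquad 0\leq k\leq4,
\end{equation}
where
\[
\fl(I_0,\ldots,I_4)=(s^3,\ -3s^2p,\ 3sp^2-2s^2,\ -p^3+3sp+1,\ -p^2).
\]
The polynomials
\[
\fl(\bar f_0,\ldots,\bar f_4)=\big(-(p^2+7s)/6,\ s^2+2p/3,\ 1-2sp,\ p^2-s,\ p\big)
\]
satisfy (\ref{eq:rec}) for $k=1,\ldots,4$. For $k=0$ they give $I_0-p^3/3-2sp-7/6$. So the differences $g_k=f_k-\bar f_k$ satisfy the homogeneous equations for $k\geq1$, together with
\begin{equation}\label{eq:res}
g_0'+sg_1+2pg_0=p^3/3+2sp+7/6 .
\end{equation}
The homogeneous equations determine $g_3,g_2,g_1,g_0$ successively from $g_4$, so $g_4\neq0$. If its leading term is $cs^j$, then theirs are
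\[
cs^{j+2},\qquad \frac c4s^{j+4},\qquad -\frac{c(j+16)}{12}s^{j+3},\qquad \frac{c(j+4)}{96}s^{j+5}.
\]
The left side of (\ref{eq:res}) thus has degree $j+7$, while the right side has degree six. This proves the claim.

The derivations coming from $\fL^+$ send the primitives to constants. By {\bf (A)} and the claim, this defines a nonzero continuous $\fs$-linear map from $\fL^+$ to the quartic forms on $V_\alpha$. So $\fL^+$ contains an irreducible module of dimension five. Taking its parts of lowest weight gives one in $\fA$.
\end{pf}

%%--------------------------------------------------------
\section{Optimality of the reduction}

\subsection{Generation of the Hamiltonians on the reduced space}

By lemma \ref{lem:model}, the polynomials of $\fA$ can be regarded as holomorphic functions near $w_0$ that commute with $h$ and $C$. Let $\zeta$ be a general point of the slice $\cV$, close to the origin. It is a good point of $M$, and these functions descend to $S_\zeta$. The tangent space of $S_\zeta$ is a subspace of $\cV/\ft^\CC\zeta$.

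\begin{prop}\label{prop:dense}
The space $\fA+\CC$ is dense in the algebra of formal functions on $S_\zeta$ at $\zeta$.
\end{prop}
\begin{pf}
Let $\bar\fA$ be its closure, which is a Lie algebra.

Suppose first that $r=1$. The $\fs$-invariant elements of $\CC[\cV]^T$ are the polynomials in $h$ and in the pairing of $V_\alpha$ with $V_{-\alpha}$. They are Casimir functions, so they are constant on $S_\zeta$. Let $e,e_0$ be a root vector and the Cartan element of $Q_\alpha$. By proposition \ref{prop:rankone} and {\bf (C)}, $\bar\fA$ contains $e^2$ and $ee_0$. Since $\{e^k,ee_0\}$ is a nonzero multiple of $e^{k+1}$, it contains the modules generated by all the $e^k$. These span the polynomials in $Q_\alpha$, modulo the Casimir function. Two elements of $Q_\alpha$ with nonzero bracket at $\zeta$ are coordinates on the surface $S_\zeta$, and the result follows.

Now let $r\geq2$. We proceed in four steps.

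{\it Step 1: a canonical pair.}
By lemma \ref{lem:roots}, there are adjacent roots $\alpha,\beta$. By (\ref{eq:sigma}), there are affine functions $z_1$ of $\sigma_\alpha$ and $z_2$ of $\sigma_\beta$, vanishing at $\zeta$, with $\{z_1,z_2\}=1$. Proposition \ref{prop:cartan} and repeated brackets give $\CC[z_1]Q_\alpha\subset\fA$ and $\CC[z_2]Q_\beta\subset\fA$.

Choose $e\in Q_\alpha$ and $f\in Q_\beta$ with $e(\zeta)=f(\zeta)=1$. The brackets $\{z_1^ie,z_2^jf\}$ span $\CC[z_1,z_2]ef$. Further brackets with $z_1e$ and $z_2f$ give $\CC[z_1,z_2](ef)^k$ for all $k\geq1$. Since $1-(1-ef)^k$ tends to $1$, we conclude that $\CC[[z_1,z_2]]\subset\bar\fA$.

{\it Step 2: an ideal closed under products.}
Complete $z_1,z_2$ to Darboux coordinates $z_1,\ldots,z_d$. The quadratic forms in $z_1,z_2$ act on the spaces $S^k$ of forms of degree $k$ in $z_1,z_2$ by pairwise inequivalent irreducible representations. Hence
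\[
\bar\fA=\prod_{k\geq0}S^k\otimes\cB_k ,
\]
with closed subspaces $\cB_k\subset\CC[[z_3,\ldots,z_d]]$. Brackets with $z_1$ and $z_1^3$ show that $\cB_1\subset\cB_0$ and that $\cB_k=\cB_1$ for $k\geq1$. For $\varphi,\varphi'\in\cB_1$ and $\varphi_0\in\cB_0$, we have
\[
\fl\{z_1^2\varphi,z_2\varphi'\}=2z_1\varphi\varphi'+z_1^2z_2\{\varphi,\varphi'\},\qquad \{\varphi_0,z_1\varphi\}=z_1\{\varphi_0,\varphi\}.
\]
So $\cB_1\cB_1\subset\cB_1$ and $\{\cB_0,\cB_1\}\subset\cB_1$. Therefore $\cB=\cB_1[[z_1,z_2]]$ is both a Lie ideal of $\bar\fA$ and a closed associative algebra containing $1$. In particular, it contains the inverses of its elements that do not vanish at $\zeta$. It is enough to show that $\cB$ contains a system of coordinates.

{\it Step 3: elements of $\cB$.}
We have $Q_\alpha=\{z_1Q_\alpha,z_2\}\subset\cB$. Whenever $Q_\gamma\subset\cB$, also $\sigma_\gamma Q_\gamma=\{Q_\gamma,\sigma_\gamma Q_\gamma\}\subset\cB$, and division gives $\sigma_\gamma\in\cB$. Then $Q_\delta=\{\sigma_\gamma,\sigma_\delta Q_\delta\}\subset\cB$ for each $\delta$ adjacent to $\gamma$. By lemma \ref{lem:roots}, $\cB$ contains all the $Q_\gamma$ and all the $\sigma_\gamma$.

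It follows that $\cB$ contains $\{\fs,\fA\}$. So it contains the elements $f+\kappa f$ of proposition \ref{prop:triangle}. By proposition \ref{prop:cartan} and division, it also contains $\lambda_{\gamma\delta}$ for all adjacent $\gamma,\delta$.

{\it Step 4: these elements give coordinates.}
Let $\zeta'\in\cV$ be annihilated by their differentials at $\zeta$, and let $b'+ta'$ represent its component in $V_0$. The forms $\lambda_{\gamma\delta}$ show that $\hat\gamma(a')$ is a number $c$ independent of $\gamma\in\Delta_1$, so $a'=cZ_0$. The forms $\sigma_\gamma$ then give $b'=ca$. Thus this component is zero.

For $\gamma\in\Delta_1$, the functions of $Q_\gamma$ are the components of the traceless part of $\zeta_\gamma\otimes\zeta_{-\gamma}$. They have rank three at a general point of $V_\gamma\oplus V_{-\gamma}$. Hence $\zeta'_\gamma=\chi_\gamma\zeta_\gamma$, for numbers with $\chi_{-\gamma}=-\chi_\gamma$. For $\gamma\in\Delta_0$ we can also write $\zeta'_\gamma=\chi_\gamma\zeta_\gamma$, since $V_\gamma$ is a line.

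For any triangle $\{\alpha,\beta,\gamma\}$ and all $f\in\cE$, we now have
\[
\fl(\chi_\alpha+\chi_\beta+\chi_\gamma)\,f(\zeta)+(\chi_{-\alpha}+\chi_{-\beta}+\chi_{-\gamma})\,(\kappa f)(\zeta)=0 .
\]
The linear forms $f\mapsto f(\zeta)$ and $f\mapsto(\kappa f)(\zeta)$ depend on disjoint sets of components of $\zeta$, and the first ones span $\cE^*$, which has dimension greater than one. So, for general $\zeta$, the first is not a multiple of the second. Hence $\chi_\alpha+\chi_\beta+\chi_\gamma=0$. By lemma \ref{lem:roots}, $\zeta'\in\ft^\CC\zeta$. The differentials of the elements of $\cB$ therefore span the cotangent space of $S_\zeta$.
\end{pf}

\subsection{The exact order of the general cubic}

We can now pass from leading terms to the system itself.

\begin{theorem}\label{thm:mal}
Let $\fg$ be compact and simple, and let $\eta\neq0$. For almost every $w\in M$, every jet at $w$ of a Hamiltonian vector field on the reduced space $S_w$ is induced by an element of the Malgrange algebra $\fM_w(M)$.
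\end{theorem}
\begin{pf}
By proposition \ref{prop:dense}, there are $g_1,\ldots,g_d\in\fA$, homogeneous for the weight, which are coordinates on $S_\zeta$. Then $\det(\{g_i,g_j\})\neq0$, so they are coordinates on $S_w$ for almost every $w$ near $w_0$. Fix $N$ and consider the operators
\[
\partial^I=X_{g_1}^{I_1}\cdots X_{g_d}^{I_d},\qquad 1\leq|I|\leq N+1 .
\]
At such a point $w$, the numbers $\partial^If(w)$ are linear coordinates on the space of $N$-jets of Hamiltonian vector fields $X_f$ on $S_w$.

By proposition \ref{prop:dense}, there are homogeneous $f_J\in\fA$, indexed by the same multi-indices, with $\det(\partial^If_J)\neq0$. Choose $\tilde f_J\in\fL$ whose part of lowest weight is $f_J$. The bracket is homogeneous, so $\det(\partial^If_J)$ is the part of lowest weight of $\det(\partial^I\tilde f_J)$. Hence the latter series is nonzero.

Since $X_{g_i}f=-X_fg_i$, we can write $\partial^If=\Lambda_I(X_f)$. Here $\Lambda_I$ is a linear form on the $N$-jets of vector fields on the space of trajectories, with coefficients holomorphic near $w_0$. The subbundle $\fM^N$ is defined near $w_0$ by linear equations with meromorphic coefficients, namely the differentials of the differential invariants along a general holomorphic section of $R_N(M)$. By lemma \ref{lem:casale}, the jets of the formal fields $X_{\tilde f_J}$ satisfy these equations. A meromorphic linear relation between the restrictions of the $\Lambda_I$ to $\fM^N$ would thus force $\det(\partial^I\tilde f_J)=0$. So these restrictions are independent.

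It follows that $\fM^N_w$ maps onto the $N$-jets of Hamiltonian vector fields on $S_w$, for almost every $w$ near $w_0$. This map is a holomorphic morphism of vector bundles over a connected Zariski open subset of $M$. It is therefore surjective almost everywhere. Since $N$ is arbitrary, proposition \ref{prop:mal} completes the proof.
\end{pf}

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected Lie group with simple Lie algebra and bi-invariant metric. Let $\eta\in\fg^*$ be nonzero, and put
\[
d=\dim G-\mathrm{rank}\,G+\dim\cO_\eta-2 .
\]
For Lebesgue almost every initial condition in $\cO_\eta\times\fg\times\fg^*$, the solution of the reduced Hamiltonian system is $d$-reducible and is not $(d-1)$-reducible. The same holds for the corresponding cubics on $G$.
\end{theorem}
\begin{pf}
Almost every real point is good, so proposition \ref{prop:upper} gives the upper bound. Theorem \ref{thm:mal} is the hypothesis of proposition \ref{prop:obstruction}, which gives the lower bound.
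\end{pf}

\begin{remark}
{\rm The exceptions in theorem \ref{thm:main} are necessary. If $\eta=0$, then $Y$ is affine in $t$. If $C=0$, then $\dot xx^{-1}$ is affine in $t$, because its second derivative is $\mathrm{Ad}_xC$ (compare \cite{Noa06}). In both cases the cubic solves a linear equation with polynomial coefficients. If $\fg$ is compact but not simple, the system splits along the centre and the simple ideals. The theorem then applies to each simple factor on which $\eta$ does not vanish.}
\end{remark}

\begin{example}
{\rm For $G=SO(3)$ and $\eta\neq0$, we have $d=2$. So the two-dimensional system reached in \cite{ACC} for the spherical rigid body is as far as one can go. Almost every cubic lies outside the class of functions generated by first order algebraic differential equations, linear equations and abelian functions, as the first Painlev\'e transcendents do. For $G=SU(N)$, the exact order is $2(N^2-N-1)$ on a regular orbit, and $N^2+N-4$ on an orbit diffeomorphic to $\CC P^{N-1}$.}
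\end{example}

%%--------------------------------------------------------
\end{document}
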